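# The Price of a Least-Squares Oracle in Linear MDPs: $T^{2/3}$ Regret and Its Trade-off with Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline-oracle-efficient reinforcement learning algorithms see their data only through the models returned by an estimation oracle. For linear MDPs with a least-squares oracle and $\ell_{1/2}$-normalized transition coefficients, Hu, Qian and Simchi-Levi (2026) obtained $\tilde O(T^{3/4})$ regret with $O(H\log\log T)$ oracle calls, and asked for the optimal rate. We show that with their oracle the optimal rate is $\tilde\Theta(T^{2/3})$, so $\sqrt T$ regret is impossible. The lower bound holds for the exact least-squares estimator, with known rewards, dimension and horizon two, and unlimited calls and computation. We also determine the trade-off with the number of calls, up to an additive $H-1$. With $K$ estimation calls the regret exponent is at least $2/(3-3^{-K})$, and a new algorithm attains this exponent with $H+K-1$ estimation calls and $H+K$ planning calls. Under $\ell_q$ normalization with $1/2\le q\le1$, the optimal exponent is $1/(2-q)$.

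## 1 Introduction

Many reinforcement learning (RL) algorithms delegate all statistical work to an oracle. They collect a batch of trajectories, obtain a fitted model, and plan in that model. This design allows standard supervised learning routines to be used, and they need to be called only rarely (Simchi-Levi and Xu, 2021; Qian et al., 2024).

Hu et al. (2026) carried this program to linear MDPs with countable state spaces and arbitrary action spaces. Their oracle estimates next-state distributions by least squares, and their algorithm DOERL has regret $\tilde O(T^{3/4})$. A learner that reads the trajectories can achieve $\tilde O(\sqrt T)$ (Jin et al., 2020). The gap could come from the algorithm, from the small number of calls, or from the oracle itself. This leads to two questions:

1: *What is the smallest regret attainable through a least-squares oracle?*

2: *How does that regret depend on the number of calls?*

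**Our Contributions.** We answer both questions when the transition coefficients satisfy $\sum_{s'}\|\mu(s')\|_2^q\le c$ for some $q\in[1/2,1]$. Hu et al. assume $q=1/2$. For $q<1$, put
$$\alpha=\frac{2-q}{1-q}\ge3,\qquad \gamma_K=\frac{\alpha-1}{\alpha-\alpha^{-K}}.$$
The exponents $\gamma_K$ decrease to $1/(2-q)$. For $q=1/2$ they are $3/4,\ 9/13,\ 27/40,\dots$, with limit $2/3$.

First, every learner that relies on exact least squares has worst-case regret $\Omega(T^{1/(2-q)})$. With $K$ calls the bound becomes $\Omega((K+1)^{-3}T^{\gamma_K})$ (Theorem 4.2). At $q=1$, the usual normalization for linear MDPs, the regret is linear.

Second, we give an algorithm with regret $\tilde O(KT^{\gamma_K})$ that makes $H+K-1$ estimation calls and $H+K$ planning calls (Theorem 6.5). It uses only the oracle guarantee of Hu et al. In their setting, $H$ estimation calls already give $\tilde O(T^{3/4})$, and $H+\lceil\log_3\log T\rceil$ calls give the optimal $\tilde O(T^{2/3})$.

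**Paper Structure.** Section 3 defines the model, and Section 4 gives the lower bound. Section 5 presents the algorithm, and Section 6 states its guarantees. All proofs are in the Appendix.

## 2 Related Works

**Oracle-based reinforcement learning.** To our knowledge, the bound of Hu et al. (2026) is the best earlier one in this model, and no lower bound above $\sqrt T$ was known. We follow Foster et al. (2024) in treating the oracle as the learner's only source of information. Our algorithm inherits layerwise estimation and trusted occupancies from Qian et al. (2024) and Hu et al. (2026). Its regret induction adapts theirs and that of Simchi-Levi and Xu (2021).

*Table 1: Linear MDPs with a least-squares oracle and $q=1/2$.*

| Paper | Regret | Estimation calls | Planning calls |
|---|---|---|---|
| Hu et al. (2026) | $\tilde O(T^{3/4})$ | $O(H\log\log T)$ | $O(H\log\log T)$ |
| **This work** | $\tilde O(KT^{\gamma_K})$ | $H+K-1$ | $H+K$ |
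| **This work** | $\Omega((K+1)^{-3}T^{\gamma_K})$ | $K$ | any |
| **This work** | $\tilde O(T^{2/3})$ | $H+\lceil\log_3\log T\rceil$ | $H+\lceil\log_3\log T\rceil$ |
| **This work** | $\Omega(T^{2/3})$ | any | any |

**Limits of the squared loss.** Least squares can be distracted by the noisiest part of a problem. Foster and Krishnamurthy (2021) and Wang et al. (2024) used this effect to rule out first-order bounds. Our construction uses the same effect inside a single next-state distribution, where it changes the worst-case exponent.

**Batched learning and design.** The interval argument in our $K$-call bound comes from batched bandits (Perchet et al., 2016; Gao et al., 2019). For tabular MDPs, Qiao et al. (2022) and Zhang et al. (2022) obtain $O(H+\log\log T)$ batches by exploring layer by layer first and refining afterwards. We use the same outline. Zhang et al. (2025) truncate poorly covered features to explore linear MDPs in $H$ deployments. These algorithms read the trajectories directly. Our regularizer is the Bayesian D-optimality criterion (Chaloner and Verdinelli, 1995), averaged over a random design. Its robustness proof was prompted by sensitivity bounds for clipped losses (Musco et al., 2022).

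**Notation.** We write $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$, $\|u\|_U^2=u^\top Uu$, and $\mathrm{TV}$ for total variation distance. The notation $\tilde O$ hides polynomial factors in $c,d,H,\log T$ and the oracle constant $\kappa$. We assume $T\ge3$.

## 3 Linear MDP Model Setup

The state space is countable, the action space is arbitrary, and each of $T$ episodes starts at $s^1$ and has $H$ layers. Features $\phi_h(s,a)\in\mathbb R^d$ are known and have norm at most one. A model $M$ has
$$P_M^h(s'\mid s,a)=\langle\phi_h(s,a),\mu_M^{h+1}(s')\rangle,\qquad r_M^h(s,a)=\langle\phi_h(s,a),\theta_M^h\rangle .$$

**Assumption 1.** A known class $\mathcal M$ contains the true model $M_*$. For some $c\ge1$, all $M\in\mathcal M$ and $h$ satisfy $\sum_{s'}\|\mu_M^{h+1}(s')\|_2^q\le c$ and $\|\theta_M^h\|_2\le1$. Rewards and value functions lie in $[0,1]$, also for models assembled layerwise from $\mathcal M$.

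A *base policy* $\pi$ is a randomized Markov policy. A *meta-policy* $p$ is a finite mixture of base policies, sampled once per episode. We write $\mathbb E^p$ and $\mathbb P^p$ for expectation and probability under $p$ and $M_*$. Let $\mathrm{reg}(p)=\sup_\pi V_*(\pi)-V_*(p)$. The regret $\mathrm{Reg}(T)$ is the sum of this quantity over the $T$ episodes.

**Offline Regression Oracles.** We use the guarantee of Hu et al. (2026), at the parametric rate.

**Definition 3.1.** Given $n$ i.i.d. trajectories from $p$, a regression oracle with constant $\kappa\ge1$ returns $\hat M\in\mathcal M$ such that, with probability at least $1-\delta$, for all $h$,
$$\mathbb E^p\Big[\|(\hat P^h-P_*^h)(\cdot\mid s^h,a^h)\|_2^2+(\hat r^h-r_*^h)^2(s^h,a^h)\Big]\le\kappa/n .$$

The *least-squares oracle* minimizes over $\mathcal M$ the empirical mean of
$$\sum_h\Big[\|P_M^h(\cdot\mid s^h,a^h)-\mathbf 1_{s^{h+1}}\|_2^2+(r_M^h(s^h,a^h)-R^h)^2\Big],$$
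where $R^h$ is the observed reward. Ties are broken in a fixed order. Hu et al. show that this oracle has $\kappa=40H\log(|\mathcal M|/\delta)$.

**Definition 3.2.** An *oracle-based learner* chooses its policies using its own randomness and earlier oracle answers. It does not see trajectories. After any episode, it may call the oracle on any nonempty set of past episodes that it has not submitted before. It knows $\mathcal M$ and $T$, and its computation is unrestricted.

Both DOERL and our algorithm are oracle-based.

**Policy Optimization Oracles.** A planning call receives an objective $J$ on meta-policies. It returns $p$ such that
$$\tfrac{d}{dt}J((1-t)p+t\pi)\big|_{t=0}\le1\quad\text{for every base policy }\pi.\tag{1}$$
An exact maximizer, as assumed by Hu et al., satisfies (1). Our objectives are bounded and have uniformly bounded second derivatives along segments. Any sufficiently accurate maximizer therefore also satisfies (1), so such a $p$ always exists.

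## 4 Limits of the Least-Squares Oracle

### 4.1 Hard Instance

Take $q=1/2$ for intuition. The normalization allows a mass $\rho$ to be spread over $1/\rho$ states. Moving this mass changes the value by $\rho$ and the squared error by only about $\rho^3$. Least squares gains about $1/n$ by fitting noise on a few frequent states. It therefore prefers to fit that noise until $n\approx\rho^{-3}$.

Fix $c\ge17$, an integer $L\ge1$, and times $1\le t_0\le\dots\le t_L=T$. With the absolute constant $C_0\ge1$ from Appendix B, define for $j\in[L]$
$$\rho_j=\frac{\min\{1,\ (c\,t_{j-1}^{\,q-1}/4)^{1/(2-q)}\}}{32C_0L^2},\qquad N_j=\lceil2C_0Lt_{j-1}\rho_j^2\rceil,\qquad x_j=\frac{\rho_j}{N_j}.$$

Let $H=d=2$, with actions $\{1,2\}$ and $\phi_1(s,a)=\mathbf e_a$. The second layer has a state $s_0$, sixteen states $s_1^\pm,\dots,s_8^\pm$, and disjoint blocks $B_j,G_j$ of size $N_j$. Set $\phi_2=\mathbf e_1$ on $\bigcup_jG_j$ and $\phi_2=\mathbf e_2$ elsewhere. The reward is one on $\bigcup_jG_j$ and zero elsewhere, and the last transition goes to $s_0$.

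In the model $M_v$, where $v\in[-\frac1{16},\frac1{16}]^8$, both actions lead to $s_i^\pm$ with probability $\frac1{32}\pm\frac{v_i}2$. They lead to each state of $B_j$ with probability $x_j$, and otherwise to $s_0$. Put $v_*=\frac{\sqrt2}{64}(1,\dots,1)$. The class $\mathcal M$ has two kinds of models.

- The *decoys* are $M_{v_*}$ and $M_{v_*\pm2^{-k}\mathbf e_i}$, for $i\in[8]$ and integers $5\le k\le20+2\log_2T$.
- The *targets* are $M_{j,\sigma}$, for $j\in[L]$ and $\sigma\in\{1,2\}$. The model $M_{j,\sigma}$ equals $M_{v_*}$, except that action $\sigma$ leads to $G_j$ instead of $B_j$.

### 4.2 Regret Lower Bound

The *ghost run* of a learner is the run in which each call returns the decoy with the smallest empirical loss. Its law is the same under all targets.

**Lemma 4.1.** The class $\mathcal M$ satisfies Assumption 1. For each $j$, the ghost run can be coupled with the least-squares runs under $M_{j,1}$ and $M_{j,2}$ as follows. With probability at least $1-\frac1{2L}$, the three runs receive the same answer to every call made by time $t_{j-1}$.

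**Theorem 4.2.** There is an absolute constant $c_0>0$ such that the following holds for all $q\in[1/2,1]$, $c\ge17$ and $T$. In both parts, the class satisfies Assumption 1 with $H=d=2$, and the oracle is the least-squares oracle.

(a) There is a class of $O(\log T)$ models such that every oracle-based learner satisfies
$$\max_{M_*\in\mathcal M}\mathbb E\,\mathrm{Reg}(T)\ge c_0\min\{T,(cT)^{1/(2-q)}\}.$$

(b) For $q<1$ and $K\ge0$, there is a class of $O(K+\log T)$ models such that every oracle-based learner limited to $K$ calls, at adaptively chosen times, satisfies
$$\max_{M_*\in\mathcal M}\mathbb E\,\mathrm{Reg}(T)\ge c_0(K+1)^{-3}T^{\gamma_K}.$$

The difficulty comes from the loss function: a single visit to $G_j$ identifies the true model. The bounds also hold for learners that reuse data, against a different estimator satisfying Definition 3.1 (Remark B.1).

## 5 A Matching Doubly Oracle-Efficient Algorithm

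### 5.1 Algorithm Design

Fix $q\in[1/2,1)$ and $K\ge1$, and let $\bar\kappa=c^{\alpha-1}\kappa$. We assume $\bar\kappa\le T$, since otherwise our regret bound exceeds $T$. Set
$$\varepsilon=(\bar\kappa/T)^{1/(\alpha-\alpha^{-K})},\quad \varepsilon_m=\varepsilon^{1-\alpha^{-m}},\quad \Delta=\varepsilon_1,\quad \xi=\varepsilon^{1-2/\alpha},\quad n=\lceil2H\bar\kappa\Delta^{-\alpha}\rceil .$$
Since $\alpha\ge3$ and $1/q-1=1/(\alpha-2)$, these satisfy
$$\Delta\xi^{1/q-1}=(\Delta/\xi)^\alpha=\varepsilon,\qquad \Delta^{3/2}\le\varepsilon\le\Delta\le\xi,\qquad 1/T\le\varepsilon^2,\qquad \varepsilon_{m+1}^\alpha=\Delta^\alpha\varepsilon_m.\tag{2}$$

The first stage explores layer by layer, and the second refines all layers at once. The first stage can afford accuracy $\Delta$ only, yet it must cover all but roughly an $\varepsilon$ fraction of any policy's trajectories. For $q=1/2$ and large $K$, these numbers are about $T^{-2/9}$ and $T^{-1/3}$. The algorithm must therefore cover trajectories that its model cannot see. It does so by also planning from intermediate states, which we call roots. Subsection 5.2 defines the remaining symbols.

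**Algorithm 1** (stopped after $T$ episodes).

*Stage I.* For $h=1,\dots,H$:

1. Plan $p^h$ for the objective $\sum_z\omega_z\Phi(\tilde\nu_z^h(p))$, where $z$ ranges over the roots in layers at most $h$.
2. Run $\bar p^h$ for $n$ episodes and call the regression oracle. Keep layer $h$ of its answer, denoted $\hat P^h,\hat\mu^{h+1},\hat r^h$.

Assemble the kept layers into $\hat M_1$.

*Stage II.* For $m=1,\dots,K$:

3. Plan $p_m$ for the objective $V_{\hat M_m}(p)/(\Gamma\varepsilon_m)+\sum_h\Phi(\hat\nu_m^h(p))$. Here $\hat\nu_m^h(p)$ is the law of $\phi_h(s^h,a^h)$ under $p$ and $\hat M_m$.
4. If $m=K$, run $p_m$ until the end. Otherwise run $\lceil n/\varepsilon_m\rceil$ episodes of $(1-\frac{\varepsilon_m}2)p_m+\frac{\varepsilon_m}{2H}\sum_h\bar p^h$, and call the regression oracle on them to get $\hat M_{m+1}$.

### 5.2 Detailed Construction

**Sampled log-determinant.** Let $\beta=(2c^2T)^{-2}$, and let $\mathcal N$ be the set of powers of two in $[1,2T)$. For a law $\nu$ on the unit ball, draw $u_1,u_2,\dots$ i.i.d. from $\nu$ and put $U_N=\beta I+\sum_{i\le N}u_iu_i^\top$. Define
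$$\Phi(\nu)=12\sum_{N\in\mathcal N}\mathbb E\log\det(U_N/\beta),\qquad \Lambda_\nu(u)=2+12\sum_{N\in\mathcal N}N\,\mathbb E\log\big(1+\|u\|^2_{U_{N-1}^{-1}}\big).$$
DOERL uses the log-determinant of the expected Gram matrix. We take the expectation outside, which makes the design robust to small errors in total variation. We also set
$$D=3+12|\mathcal N|d\log(1+2T/\beta),\qquad C_1=200c^2D^3H^7,\qquad \Gamma=400C_1^2D^2H^4 .$$

**Roots.** The initial root is $o=(1,s^1)$, with weight $\omega_o=1$ and tolerance $\xi_o=\Delta$. For $2\le k\le H$, give each pair $z=(k,x)$ the weight $\omega_z=\|\hat\mu^k(x)\|_2^q/c$. This pair is a root if $\omega_z\ge\xi$, and its tolerance is then $\xi_z=\xi$. The weights in each layer sum to at most one. Put $\zeta_z=2H\xi_z\sqrt{DH/\omega_z}$.

**Definition 5.1.** For a root $z=(k,x)$, start at state $x$ in layer $k$. Let $\tau_z$ be the first layer $j$ with $(s^j,a^j)\notin\mathcal T_z^j$, or $\infty$ if there is none. Recursively for $h\ge k$, let $\tilde\nu_z^h(p)$ be the law of $\phi_h(s^h,a^h)\mathbf 1\{\tau_z\ge h\}$ under $p$ and the kernels $\hat P^k,\dots,\hat P^{h-1}$. After planning $p^h$, define
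$$\Lambda_z^h=\Lambda_{\tilde\nu_z^h(p^h)},\qquad \mathcal T_z^h=\Big\{(s,a):\Lambda_z^h(\phi_h(s,a))\le\frac1{4\zeta_z}\Big\},\qquad \lambda_z^h(\pi)=\mathbb E_{\tilde\nu_z^h(\pi)}\Lambda_z^h .$$

**Spliced policies.** For each layer $k$ and state $s$, fix actions $b_1,\dots,b_d$ such that every $\phi_k(s,a)$ is a combination of the $\phi_k(s,b_i)$ with coefficients in $[-2,2]$. Such a barycentric spanner exists for every bounded set (Awerbuch and Kleinberg, 2008): take a basis of the span with at least half the supremal volume, and apply Cramer's rule. It depends only on the known features.

For $k\le h$, the meta-policy $p^{k,h}$ follows $p^{k-1}$ before layer $k$. It plays a uniformly random $b_i$ at layer $k$, and follows an independent draw from $p^h$ afterwards. Finally, $\bar p^h$ is the uniform mixture of $p^h,p^{1,h},\dots,p^{h,h}$.

## 6 Theoretical Guarantees

### 6.1 Per-Stage Theoretical Analysis

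Call $g(u)=\sup_{w\in W}|\langle u,w\rangle|$ a *gauge* if $W$ lies in the ball of radius $2c^2$. Let $\mathcal G_h$ consist of the functions $g(\phi_h(s,a))$, with $g$ a gauge, that take values in $[0,1]$. Inside expectations they are evaluated at $(s^h,a^h)$. The error of $\hat M_m$ at layer $h$ is
$$e_m^h=\max\{\mathrm{TV}(P_{\hat M_m}^h,P_*^h),\ |r_{\hat M_m}^h-r_*^h|\}.$$
Write $e^h=e_1^h$ and $\mathrm{Err}_m(p)=\sum_h\mathbb E^pe_m^h$.

The first lemma shows that a design computed for an approximate law also works for the true law, wherever $\Lambda$ is not too large.

**Lemma 6.1.** (a) The derivative of $\Phi$ at $\nu$ towards $\nu'$ is $\mathbb E_{\nu'}\Lambda_\nu-\mathbb E_\nu\Lambda_\nu$, and $\mathbb E_\nu\Lambda_\nu\le D-1$.

(b) Suppose $\mathrm{TV}(\nu,\nu_*)\le\zeta$, $\zeta\ge1/T$ and $\Lambda_\nu(u)\le1/(4\zeta)$. Then every gauge $g$ satisfies
$$g(u)^i\le2\Lambda_\nu(u)\big(\mathbb E_{\nu_*}g^i+1/T\big),\qquad i\in\{1,2\}.$$

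Let $\mathbb E_z^p$ and $\mathbb P_z^p$ refer to the true dynamics started at $z$. Call a root $z=(k,x)$ *accurate* if $\mathbb E_z^{p^h}(e^h)^2\le\xi_z^2$ for all $h\ge k$.

**Lemma 6.2.** If $z=(k,x)$ is accurate, then for all $h\ge k$, base policies $\pi$, $g\in\mathcal G_h$ and $i\in\{1,2\}$,
$$\mathbb P_z^\pi(\tau_z=h)\le5\zeta_z\lambda_z^h(\pi),\qquad \mathbb E_z^\pi[g^i;\tau_z>h]\le3\lambda_z^h(\pi)\big(\mathbb E_z^{p^h}g^i+1/T\big).$$

The next two lemmas hold on the *oracle event* that every call meets Definition 3.1. The first is the main step. Its additive term is $\varepsilon$, although the model is accurate only to order $\Delta$.

**Lemma 6.3.** If $g\in\mathcal G_h$ and $\mathbb E^{\bar p^h}g^2\le\Delta^2$, then for every base policy $\pi$ and event $E$,
$$\mathbb E^\pi[g;E]\le C_1\big(\Delta\sqrt{\mathbb P^\pi(E)}+\varepsilon\big).$$

**Proof Sketch.** A trajectory leaves the trusted sets of $o$ with probability about $\Delta$. By the normalization, its next state is usually a root. The spliced policies force most of these roots to be accurate, so Lemma 6.2 applies a second time.

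**Lemma 6.4.** For all $m\le K$ and all $p$,
$$\mathrm{Err}_m(p)\le\Gamma\varepsilon_m+\tfrac14\mathrm{reg}(p),\qquad \mathrm{reg}(p_m)\le4DH\Gamma\varepsilon_m .$$

### 6.2 Regret Analysis

**Theorem 6.5.** Let $q\in[1/2,1)$ and suppose Assumption 1 holds. Algorithm 1 makes at most $H+K-1$ regression calls and $H+K$ planning calls. For any oracle satisfying Definition 3.1, with probability at least $1-(H+K)\delta$,
$$\mathrm{Reg}(T)\le30\,cDH^2\Gamma\cdot K\,\kappa^{1-\gamma_K}\,T^{\gamma_K}.$$
The factor $cDH^2\Gamma$ is bounded by a fixed polynomial in $c,d,H$ and $\log T$.

**Corollary 6.6.** Fix $q\in[1/2,1)$. The minimax regret of oracle-based learners is $\tilde\Theta(T^{1/(2-q)})$. It is attained with at most $H+\lceil\log_\alpha\log T\rceil$ calls to each oracle. Attaining it requires $\log_\alpha\log T-O(\log\log\log T)$ regression calls.

## 7 Discussion

Part of the gap left by Hu et al. (2026), from $T^{3/4}$ to $T^{2/3}$, can be removed by a better algorithm. The rest is caused by the least-squares oracle. Reaching $\sqrt T$ in their model requires a different estimator or direct access to the data.

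Several questions remain. Our planning objectives are more elaborate than DOERL's, and we bound the number of calls without bounding their running time. The polynomial factors are large, and $T$ is assumed known. We do not determine the best additive dependence on $H$ in the number of calls, and we do not treat $q<1/2$.

## References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- K. Chaloner and I. Verdinelli. Bayesian experimental design: a review. *Statistical Science*, 1995.
- D. J. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. arXiv:2404.10122, 2024.
- D. J. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. *NeurIPS*, 2021.
- Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.
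- H. Hu, J. Qian and D. Simchi-Levi. Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393, 2026.
- C. Jin, Z. Yang, Z. Wang and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- C. Musco, C. Musco, D. P. Woodruff and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. *FOCS*, 2022.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.
- J. Qian, H. Hu and D. Simchi-Levi. Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. arXiv:2405.17796, 2024.
- D. Qiao, M. Yin, M. Min and Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*, 2022.
- D. Simchi-Levi and Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2021.
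- K. Wang, N. Kallus and W. Sun. The central role of the loss function in reinforcement learning. arXiv:2409.12799, 2024.
- Z. Zhang, Y. Jiang, Y. Zhou and X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*, 2022.
- Z. Zhang, Y. Chen, J. D. Lee, S. S. Du, L. F. Yang and R. Wang. Deployment efficient reward-free exploration with linear function approximation. *NeurIPS*, 2025.

## Appendix A: Mathematical Tools

**Lemma A.1.** (a) We have $e_m^h\in\mathcal G_h$, and $P_*^hF\in\mathcal G_h$ for every $[0,1]$-valued function $F$ of the next state.

(b) On the oracle event, the error $e$ at any layer of a model fitted to $n'$ episodes of $p$ satisfies $\mathbb E^pe^\alpha\le\bar\kappa/n'$.

(c) Under any $p$, the laws of $(s^h,a^h)$ in $\hat M_m$ and $M_*$ are within $\mathrm{Err}_m(p)$ in total variation. Also $|V_{\hat M_m}(p)-V_*(p)|\le2\,\mathrm{Err}_m(p)$.

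*Proof.* (a) Assumption 1 gives $\sum_{s'}\|\mu(s')\|_2\le c^{1/q}\le c^2$. The total variation distance is the supremum, over sets $S$ of states, of $|\langle\phi_h,\sum_{s'\in S}(\hat\mu-\mu_*)(s')\rangle|$. The reward error and $P_*^hF$ are absolute values of linear functions whose coefficients have norm at most $2c^2$.

(b) The difference $v$ of two next-state distributions has $\sum|v|^q\le2c$. Hölder's inequality gives
$$\|v\|_1\le\Big(\sum|v|^q\Big)^{1-1/\alpha}\Big(\sum v^2\Big)^{1/\alpha}.$$
Hence $\mathrm{TV}^\alpha\le c^{\alpha-1}\|v\|_2^2$. The $\alpha$-th power of the reward error is at most its square.

(c) For the first claim, couple the two processes maximally at each step. For the second, use the simulation identity
$$V_*(\pi)-V_M(\pi)=\sum_h\mathbb E^\pi\big[r_*^h-r_M^h+(P_*^h-P_M^h)V_M^{h+1}(\cdot\,;\pi)\big]$$
and average over $\pi\sim p$. ∎

## Appendix B: Proofs in Section 4

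Here $C$ denotes absolute constants.

**Proof of Lemma 4.1.**

*Normalization.* Either $N_j=1$ or $N_j\le4C_0Lt_{j-1}\rho_j^2$. Therefore
$$N_jx_j^q=N_j^{1-q}\rho_j^q\le\max\{\rho_j^q,\ (4C_0Lt_{j-1})^{1-q}\rho_j^{2-q}\}\le\frac c{4L}.$$
Seventeen next states lie outside the blocks, so
$$\sum_{s'}\|\mu^2(s')\|_2^q\le\sum_{a,s'}P^1(s'\mid s^1,a)^q\le2(\sqrt{17}+c/4)\le c.$$
The remaining conditions hold with $\mu^3(s_0)=(1,1)$, $\theta^1=0$ and $\theta^2=\mathbf e_1$.

*Coupling.* Use the same learner randomness in all runs, and draw $W_1,\dots,W_T$ i.i.d. from the kernel of $M_{v_*}$. Under $M_{j,\sigma}$, episode $t$ moves to $W_t$, with one exception. If $W_t\in B_j$ and the action is $\sigma$, it moves to the corresponding state of $G_j$.

For a batch of size $n$, let $F$ be the fraction of its $W_t$ in $B_j$. Let $Z_i$ be the fraction equal to $s_i^+$ minus the fraction equal to $s_i^-$. Put $r=\|Z-v_*\|_\infty$. For integers $|k|\le n$ we have $|4096k^2-2n^2|\ge1$ and $|64k+\sqrt2n|\le66n$. Consequently
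$$\frac1{4224\,n^2}\le r\le2.\tag{3}$$

*When a decoy wins.* Up to a term independent of $v$, the empirical loss of $M_v$ is $\frac12\|v-Z\|_2^2$. So the best decoy depends only on $Z$. By (3), some permitted step $2^{-k}$ lies in $(r/128,r/64]$. Taking this step in a coordinate that attains $r$ improves on $M_{v_*}$ by at least $r^2/256$.

The loss of a kernel on one sample is $\|P(\cdot\mid a)\|_2^2-2P(s'\mid a)+1$. Every target has the same first term as $M_{v_*}$, and no block $G_i$ with $i\ne j$ is visited. Thus a target improves on $M_{v_*}$ by at most $2x_jF$.

Put $y=\sqrt{512x_jF}$, and call the batch *bad* if $r\le y$. On a batch that is not bad, least squares returns the best decoy, for both values of $\sigma$.

*Bad batches are rare.* By (3), a bad batch satisfies $n^{-4}\le Cy^2$.

First condition on a value $F\le1/2$. Then $nZ$ is a sum of at least $n/2$ i.i.d. steps in $\mathbb Z^8$. Each of the steps $0,\pm\mathbf e_i$ has probability at least $1/64$, so their characteristic function has modulus at most $e^{-\|t\|^2/C}$ on $[-\pi,\pi]^8$. By Fourier inversion, each value of $nZ$ has probability at most $Cn^{-4}$. The conditional probability of a bad batch is therefore at most
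$$\min\{1,\ C(2ny+1)^8n^{-4}\}\le\min\{1,C(ny^2)^4\}+Cn^{-4}\le Cny^2+Cn^{-4}.$$
It is zero unless $n^{-4}\le Cy^2$. In all cases it is thus at most $Cnx_jF$, and $\mathbb EF=\rho_j$.

A bad batch with $F>1/2$ requires $n^{-4}\le Cx_j$. For such $n$, using $\rho_j\le1/32$,
$$\mathbb P(F>1/2)\le2^n\rho_j^{\lfloor n/2\rfloor+1}\le C\rho_jn^{-4}\le C\rho_jx_j.$$
So a batch is bad with probability at most $C_0nx_j\rho_j$. This defines $C_0$; the argument used only $\sum_i\rho_i\le1/32$.

In the ghost run, each batch is chosen before any of its $W_t$ has influenced the learner. The bound therefore holds conditionally on the past. The batches submitted by time $t_{j-1}$ have total size at most $t_{j-1}$. The probability that one of them is bad is at most $C_0t_{j-1}\rho_j^2/N_j\le1/(2L)$. If none is bad, the three runs agree by induction on the calls. ∎

**Proof of Theorem 4.2.** For (a), take $L=1$ and $t_0=t_1=T$. For (b), take $L=K+1$, $t_0=1$ and $t_j=T^{\gamma_K}t_{j-1}^{1/\alpha}$. Then $t_L=T$, because $\gamma_K(1+\alpha^{-1}+\dots+\alpha^{-K})=1$.

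In both cases, one of the $L$ intervals $(t_{j-1},t_j]$ contains no call of the ghost run. Fix $j$ for which this has probability at least $1/L$. By Lemma 4.1, with probability at least $1/(2L)$, the learner uses the same first $\lfloor t_j\rfloor$ policies under $M_{j,1}$ and $M_{j,2}$.

The regrets of any policy in these two models sum to $\rho_j$. One of the models therefore has expected regret at least $\rho_jt_j/(8L)$. Substituting $\rho_j$ gives (a). For (b), use $\rho_j\ge t_{j-1}^{-1/\alpha}/(32C_0L^2)$. ∎

**Remark B.1.** Consider the estimator that returns $M_{j,\sigma}$ if $n>t_{j-1}$ and the data show action $\sigma$ leading to $G_j$, and returns $M_{v_*}$ otherwise. Under $M_{j,\sigma}$, the risk of $M_{v_*}$ is $2x_j\rho_j\mathbb P^p(a^1=\sigma)$. This is at most $1/n$ when $n\le t_{j-1}$. If it exceeds $2\log(1/\delta)/n$, then $G_j$ is visited with probability at least $1-\delta$. So Definition 3.1 holds with $\kappa=1+2\log(1/\delta)$.

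Until time $t_{j-1}$, this estimator returns $M_{v_*}$ on every set of past episodes. The proof of Theorem 4.2 therefore applies to it even when data are reused.

## Appendix C: Proofs in Subsection 6.1

**Proof of Lemma 6.1.** Put $\ell_N(u)=\mathbb E\log(1+\|u\|_{U_{N-1}^{-1}}^2)$.

(a) By symmetry in the $N$ samples and the matrix determinant lemma, the derivative of $\mathbb E\log\det U_N$ is $N(\mathbb E_{\nu'}\ell_N-\mathbb E_\nu\ell_N)$. Since $\ell_i$ is nonincreasing in $i$,
$$N\,\mathbb E_\nu\ell_N\le\sum_{i\le N}\mathbb E_\nu\ell_i=\mathbb E\log\det(U_N/\beta)\le d\log(1+2T/\beta).$$
Sum over $N\in\mathcal N$.

(b) We show that every $w$ satisfies
$$|\langle u,w\rangle|^i\le2\Lambda_\nu(u)\big(\mathbb E_{\nu_*}|\langle\cdot,w\rangle|^i+(\sqrt\beta\|w\|)^i\big).\tag{4}$$
The claim follows by taking the supremum over $w\in W$, where $\sqrt\beta\|w\|\le1/T$.

By homogeneity, assume $|\langle u,w\rangle|=1$. Let $\psi(t)=\min\{t^2,1\}$ and $b=\mathbb E_\nu\psi(\langle\cdot,w\rangle)+\psi(\sqrt\beta\|w\|)$. We claim that
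$$1\le\Lambda_\nu(u)(b+1/T).\tag{5}$$
For $b\ge1/2$, this follows from $\Lambda_\nu\ge2$. Otherwise take the largest $N\in\mathcal N$ with $Nb\le1/2$. Subadditivity of $\min\{\cdot,1\}$ gives $\mathbb P(\|w\|_{U_{N-1}}^2\ge1)\le Nb\le1/2$. Outside this event, Cauchy–Schwarz gives $\|u\|_{U_{N-1}^{-1}}\ge1$. Hence $\ell_N(u)\ge\frac12\log2$ and $\Lambda_\nu(u)\ge4N$. By maximality, either $N\ge T$ or $4N>1/b$. This proves (5).

Define $b_*$ like $b$, with $\nu_*$ in place of $\nu$. Then $b+1/T\le b_*+2\zeta$, so (5) gives $1\le\Lambda_\nu(u)b_*+1/2$. Since $\psi(t)\le|t|^i$, inequality (4) follows. ∎

The root weights sum to at most $H$. So (1) and Lemma 6.1(a) give, for all $h$ and $\pi$,
$$\sum_z\omega_z\lambda_z^h(\pi)\le DH.\tag{6}$$

**Proof of Lemma 6.2.** Define $\nu_z^h$ like $\tilde\nu_z^h$, using the true kernels and the same trusted sets. We show by induction on $h$ that
$$\mathrm{TV}(\tilde\nu_z^h(p),\nu_z^h(p))\le\zeta_z\quad\text{for all }p.\tag{7}$$
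The laws agree at $h=k$. Whenever (7) holds at layer $j$, Lemma 6.1(b) gives
$$g^i\le2\Lambda_z^j\cdot\big(\mathbb E_z^{p^j}g^i+1/T\big)\quad\text{on }\mathcal T_z^j,\text{ for }g\in\mathcal G_j.\tag{8}$$
Here we used that gauges vanish at the zero vector. Since $z$ is accurate and $1/T\le\xi_z^2$, it follows that $e^j\le2\xi_z(\Lambda_z^j)^{1/2}$ on $\mathcal T_z^j$.

Couple the true and estimated processes maximally at each step, and stop them at $\tau_z$. Write $\hat{\mathbb E}$ for expectation in the estimated process. For a base policy $\pi$, the distance in (7) is at most
$$\sum_{j=k}^{h-1}\hat{\mathbb E}_z^\pi[e^j;\tau_z>j]\le\sum_{j=k}^{h-1}2\xi_z\sqrt{\lambda_z^j(\pi)}\le\zeta_z,$$
by Jensen's inequality and (6). Convexity extends this to mixtures, completing the induction.

Markov's inequality and (7) give $\mathbb P_z^\pi(\tau_z=h)\le4\zeta_z\lambda_z^h(\pi)+\zeta_z$. The function $\Lambda_z^h\mathbf 1\{\Lambda_z^h\le1/(4\zeta_z)\}$ is bounded by $1/(4\zeta_z)$, so (7) also gives $\mathbb E_z^\pi[\Lambda_z^h;\tau_z>h]\le\lambda_z^h(\pi)+1/4$. Combine these bounds with (8) and $\lambda_z^h\ge2$. ∎

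**Proof of Lemma 6.3.** Put $\tau=\tau_o$, $A=12d^2DH$ and $Q=10H(DH)^{3/2}$. Each component of $\bar p^j$ has weight at least $1/(2H)$. Lemma A.1(b) and the hypothesis therefore give
$$\mathbb E^{p^j}(e^j)^\alpha\le\Delta^\alpha,\qquad\mathbb E^{p^{k,j}}(e^j)^\alpha\le\Delta^\alpha,\qquad\mathbb E^{p^{k,h}}g^2\le2H\Delta^2.\tag{9}$$
In particular, $o$ is accurate. Lemma 6.2 and (6) give $\mathbb P^\pi(\tau=k)\le Q\Delta$.

*Step 1: one step beyond the trusted sets.* We claim that, for $f\in\mathcal G_k$ and $i\in\{1,2\}$,
$$\mathbb E^\pi[f^i;\tau\ge k]\le A\big(\mathbb E^{p^{k,k}}f^i+1/T\big).\tag{10}$$
By the spanner property, $f(s,a)^i\le4d^2F(s)$, where $F(s)=\frac1d\sum_lf(s,b_l)^i$. This proves (10) for $k=1$. For $k>1$, apply Lemma 6.2 with exponent one to $P_*^{k-1}F\in\mathcal G_{k-1}$:
$$\mathbb E^\pi[F(s^k);\tau\ge k]=\mathbb E^\pi[P_*^{k-1}F;\tau>k-1]\le3DH\big(\mathbb E^{p^{k-1}}F(s^k)+1/T\big).$$
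The last expectation equals $\mathbb E^{p^{k,k}}f^i$, which proves (10).

Cauchy–Schwarz, (9) and (10) now give
$$\mathbb E^\pi[g;E,\tau\ge h]\le\sqrt{3AH}\,\Delta\sqrt{\mathbb P^\pi(E)}\le C_1\Delta\sqrt{\mathbb P^\pi(E)}.$$
It remains to show that $\mathbb E^\pi[g;\tau=k]\le C_1\varepsilon/H$ for each $k<h$.

*Step 2: the state after the exit.* Fix $k<h$, and identify a state $x$ with the pair $(k+1,x)$. Define
$$y(x)=\mathbb E^\pi\big[\min\{P_*^k,\hat P^k\}(x\mid s^k,a^k);\ \tau=k\big].$$
By the Markov property,
$$\mathbb E^\pi[g;\tau=k]\le\mathbb E^\pi[e^k;\tau=k]+\sum_xy(x)\,\mathbb E_x^\pi g.\tag{11}$$
By Cauchy–Schwarz, (9), (10) and (2), the first term is at most $\sqrt{Q\Delta\cdot2A\Delta^2}\le\sqrt{2AQ}\,\varepsilon$.

Let $\chi$ be the law of $s^{k+1}$ under $p^{k,k}$. For $j>k$, starting from $x\sim\chi$ and following $p^j$ reproduces the law of $p^{k,j}$ after layer $k$. We have two bounds on $y$:
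$$y(x)\le Qc^2\Delta\,\omega_x^{1/q},\qquad\sum_xy(x)F(x)\le A(\mathbb E_\chi F+1/T)\quad\text{for }0\le F\le1.\tag{12}$$
The first uses $\hat P^k(x\mid s,a)\le\|\hat\mu^{k+1}(x)\|_2=(c\omega_x)^{1/q}$. The second is (10) applied to $P_*^kF$.

*Step 3: three kinds of next state.* We split the sum in (11), using (2) throughout.

States that are not roots have $\omega_x<\xi$. Their total $y$-mass is at most $Qc^2\Delta\xi^{1/q-1}=Qc^2\varepsilon$.

An inaccurate root has $\mathbb E_x^{p^j}(e^j)^\alpha>\xi^\alpha$ for some $j>k$, by Jensen's inequality. By Markov's inequality and (9), such roots have $\chi$-mass at most $(H-1)(\Delta/\xi)^\alpha=(H-1)\varepsilon$. By (12), their $y$-mass is at most $AH\varepsilon$.

For an accurate root, Lemma 6.2 gives
$$\mathbb E_x^\pi g\le5\zeta_x\sum_{j=k+1}^h\lambda_x^j(\pi)+\sqrt{3\lambda_x^h(\pi)\big(\mathbb E_x^{p^h}g^2+1/T\big)}.\tag{13}$$
Since $\xi\le\omega_x\le1$ and $1/q\le2$, we have $\xi\,\omega_x^{1/q-3/2}\le\xi\,\omega_x^{1/q-2}\le\xi^{1/q-1}$. Hence $y(x)\zeta_x\le2H\sqrt{DH}\,Qc^2\varepsilon\,\omega_x$. By (6), the first term of (13) contributes at most $HQ^2c^2\varepsilon$.

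For the second term, (6), (9) and (12) give the following bounds for sums over roots:
$$\sum_xy(x)\lambda_x^h(\pi)\le Qc^2DH\Delta,\qquad\sum_xy(x)\big(\mathbb E_x^{p^h}g^2+1/T\big)\le4AH\Delta^2 .$$
By Cauchy–Schwarz, this term contributes at most $cH\sqrt{12AQD}\,\varepsilon$.

Since $d\le D$, the five contributions to (11) sum to at most $(16+10+12+100+38)\,c^2D^3H^6\varepsilon\le C_1\varepsilon/H$. ∎

**Proof of Lemma 6.4.** The first inequality is affine in $p$, so it suffices to prove it for base policies. For $m=1$, apply Lemma 6.3 with $g=e^h$ and $E$ the whole space. This gives $\mathrm{Err}_1(\pi)\le2HC_1\Delta\le\Gamma\varepsilon_1$.

Assume the first inequality at $m$. Put $R=\Gamma\varepsilon_m+\mathrm{reg}(\pi)$ and $\Lambda^h=\Lambda_{\hat\nu_m^h(p_m)}$. By (1) and Lemma 6.1(a),
$$V_{\hat M_m}(\pi)-V_{\hat M_m}(p_m)+\Gamma\varepsilon_m\sum_h\mathbb E_{\hat\nu_m^h(\pi)}\Lambda^h\le DH\Gamma\varepsilon_m .$$
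By Lemma A.1(c), the value difference is at least $\frac12\mathrm{reg}(p_m)-\frac32\mathrm{reg}(\pi)-4\Gamma\varepsilon_m$. Therefore
$$\tfrac12\mathrm{reg}(p_m)+\Gamma\varepsilon_m\sum_h\mathbb E_{\hat\nu_m^h(\pi)}\Lambda^h\le2DHR.\tag{14}$$
Letting $\mathrm{reg}(\pi)\to0$ proves the second inequality at $m$. It follows that $\mathrm{Err}_m(p_m)\le\zeta:=2DH\Gamma\varepsilon_m$.

Now let $m<K$, fix $h$, and put $e=e_{m+1}^h$. Under the mixture in line 4, Lemma A.1(b) bounds the mean of $e^\alpha$ by $\varepsilon_m\Delta^\alpha/(2H)$. The mixture weights, (2) and Jensen's inequality give
$$\mathbb E^{p_m}e^2\le\varepsilon_{m+1}^2,\qquad\mathbb E^{\bar p^h}e^2\le\Delta^2 .$$
Let $E$ be the event $\Lambda^h(\phi_h(s^h,a^h))>1/(4\zeta)$. Outside $E$, Lemmas A.1(c) and 6.1(b) give $e\le2\varepsilon_{m+1}(\Lambda^h)^{1/2}$. By (14) and $\mathrm{Err}_m(\pi)\le R$,
$$\mathbb E^\pi[\Lambda^h;E^c]\le\frac{2DHR}{\Gamma\varepsilon_m}+\frac R{4\zeta}\le\frac{3DHR}{\varepsilon_m},\qquad\mathbb P^\pi(E)\le4\zeta\frac{2DHR}{\Gamma\varepsilon_m}+R\le17D^2H^2R.$$
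Applying Lemma 6.3 on $E$, we obtain
$$\mathbb E^\pi e\le2\varepsilon_{m+1}\sqrt{3DHR/\varepsilon_m}+C_1\big(\sqrt{17}DH\Delta\sqrt R+\varepsilon\big).$$
We have $\Delta\sqrt{\varepsilon_m}\le\varepsilon_{m+1}$, $\varepsilon\le\varepsilon_{m+1}$ and $R\ge\varepsilon_m$. Sum over $h$ and put $C_2=10C_1DH^2$, so that $\Gamma=4C_2^2$. Then
$$\mathrm{Err}_{m+1}(\pi)\le C_2\varepsilon_{m+1}\sqrt{R/\varepsilon_m}\le C_2\sqrt\Gamma\,\varepsilon_{m+1}+\frac{C_2^2\varepsilon_{m+1}^2}{\varepsilon_m}+\frac{\mathrm{reg}(\pi)}4\le\Gamma\varepsilon_{m+1}+\frac{\mathrm{reg}(\pi)}4.$$
The middle step uses subadditivity of the square root and the AM–GM inequality. ∎

## Appendix D: Proofs in Subsection 6.2

**Proof of Theorem 6.5.** The call counts follow from Algorithm 1. Each batch is i.i.d. given the past, so the oracle event has probability at least $1-(H+K)\delta$. The choice of $\varepsilon$ gives
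$$\bar\kappa\Delta^{-\alpha}=T\varepsilon_K=\bar\kappa^{1-\gamma_K}T^{\gamma_K}=:X,\qquad n\le3HX.$$
Stage I costs at most $Hn$. By Lemma 6.4, each epoch $m<K$ costs at most
$$(2n/\varepsilon_m)(4DH\Gamma+\tfrac12)\varepsilon_m\le10DH\Gamma n,$$
and the last epoch costs at most $4DH\Gamma X$. The total is at most $30KDH^2\Gamma X$. Finally, $1-\gamma_K\le1/\alpha$ gives $\bar\kappa^{1-\gamma_K}\le c\,\kappa^{1-\gamma_K}$. ∎

**Proof of Corollary 6.6.** Since $1/(2-q)=1-1/\alpha$ and $\alpha\ge3$,
$$\tfrac23\,\alpha^{-K-1}\le\gamma_K-\frac1{2-q}\le\alpha^{-K-1}.$$
For $K=\lceil\log_\alpha\log T\rceil$, this gives $T^{\gamma_K}\le e\,T^{1/(2-q)}$. Theorem 6.5 with $\delta=1/T$ then matches Theorem 4.2(a).

Conversely, suppose that $K\le\log\log T$ calls give regret $T^{1/(2-q)}\,\mathrm{polylog}\,T$. Theorem 4.2(b) forces $\alpha^{-K-1}\log T=O(\log\log T)$. Taking logarithms gives the stated bound on $K$. ∎
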